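# The Order of a Learnable Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a filter needs if it is to be learned from one stationary record of an unknown linear Gaussian system, frozen, and then predict nearly as well as the Kalman Filter (KF). For a system with $n$ states and $m$ outputs, the KF has $n$ states. We show that the least order that can be learned uniformly over all such systems lies between $(m+\frac12)n-O(m^2)$ and $(m+1)n$. In particular, no identification algorithm makes Certainty Equivalent (CE) filtering uniformly consistent, even for a single output. The upper bound is attained by passing each residual of a CE filter through one scalar notch filter of order $n$. From $N$ samples, with probability $1-\delta$, this robust filter has normalized error $\tilde O(n^4m^3/(\delta\sqrt N))$. No spectral gap, norm or condition number enters the bound. A variant that uses only least squares and one semidefinite program has the same guarantee at rate $N^{-1/4}$.

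## 1 Introduction

The usual way to predict the output of an unknown linear system is to identify a model and then run the KF of that model. Tsiamis, Matni and Pappas (2020) gave the first end-to-end analysis of this CE pipeline. They also proposed a robust filter, which had lighter error tails in their experiments. They proved a rate $\tilde O(1/\sqrt N)$ for both filters, with constants that deteriorate with $1/(1-\rho(A))$, with $1/(1-\rho(A-KC))$, and with the conditioning of a Hankel matrix.

Their work leaves two questions. Is robustification necessary, or would a better identification algorithm rescue certainty equivalence? And is the dependence on $1-\rho(A)$ inherent in training a filter offline, as they suspected? We answer both for records taken in steady state. Our contributions are the following.

i) Robustification is necessary. Every algorithm that returns a filter of order substantially below $(m+\frac12)n$ has arbitrarily large error, with constant probability, on some system of order at most $n$. Already for $n=4$ and $m=3$, every CE pipeline needs $\Omega((1-\rho(A))^{-1/2})$ samples.

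ii) A scalar filter, designed from the training record, turns small training error into small steady-state error. This holds even if the record is far shorter than the mixing time.

iii) A filter of order $(m+1)n$ can be learned at rate $\tilde O(1/\sqrt N)$ with no system-dependent constant. The dependence on $1-\rho(A)$ is therefore a limitation of certainty equivalence, and offline training can avoid it.

**Related work.** Offline guarantees for learned predictors include Goldenshluger and Zeevi (2001), Lee and Zhang (2019) and Sattar et al. (2026), all under quantitative stability conditions. Petreczky et al. (2026) use stationary data and a steady-state loss, as we do. Their bounds involve norms and mixing coefficients of the data generator.

Online prediction is studied by Kozdoba et al. (2019), Ghai et al. (2020), Tsiamis and Pappas (2020), Rashidinejad et al. (2020) and Ye et al. (2026). Several of these results allow $\rho(A)=1$. However, the predictor is continually refitted and is scored on the trajectory it has seen, so they do not control a frozen filter. We know of no earlier steady-state guarantee that is uniform over all systems of a given order, and of no earlier lower bound on the order of a learned KF.

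The product $nm$ recalls the internal model principle of Francis and Wonham (1976), by which a regulator that tolerates plant perturbations contains one copy of the disturbance model per output. Here the copies are forced by statistical uncertainty. A separation between proper and improper learning appears, in a different setting, in Montasser et al. (2019).

Several of our tools are standard. The notch filters are those of Nehorai (1985). Fitting a filter to unknown oscillations by convex programming follows Juditsky and Nemirovski (2009), and removing slow modes by regression on the distant past follows Simchowitz et al. (2019). We also use a Loewner rank argument (Antoulas and Anderson, 1986) and an offset martingale bound as in Ziemann and Tu (2022).

**Paper structure.** Section 2 states the problem. Sections 3 and 4 treat CE and robust filtering, Section 5 gives the end-to-end bounds, and Section 6 lists open questions. All proofs are in the Appendix.

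**Notation.** The variable $z$ is the unit *delay*, so that $(Hy)_t=\sum_jH_jy_{t-j}$. We write $\|H\|^2=\sum_j\|H_j\|_F^2$ for the squared $\mathcal H_2$ norm and $\|H\|_\infty$ for the $\mathcal H_\infty$ norm. Integrals over the unit circle use normalized arc length. A *row polynomial* has real $1\times m$ coefficients. Outside Theorem 1 and its proof, $c$ and the constants hidden by $\lesssim$ are absolute.

## 2 Problem Formulation

Consider a system in innovation form,
$$x_{t+1}=Ax_t+Ke_t,\qquad y_t=Cx_t+e_t,\tag{1}$$
where $y_t\in\mathbb R^m$ and the $e_t$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$.

**Assumption 1.** The state dimension is at most $n$, the pair $(A,C)$ is observable, $\rho(A)<1$ and $\rho(A-KC)<1$. The process is stationary.

Let $\mathcal S(n,m)$ be the class of these systems. For each of them $y=Ge$, where $G(z)=I+zC(I-zA)^{-1}K$. The learner knows $n$ and observes $y_1,\dots,y_N$. Tsiamis et al. (2020) start the system at $x_0=0$ instead, and we return to that case in Section 5.

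A *filter of order $r$* is a recursion $\tilde x_{t+1}=A_f\tilde x_t+K_fy_t$, $\hat y_t=C_f\tilde x_t$ with $\tilde x_t\in\mathbb R^r$. We identify it with its residual map
$$W(z)=I-zC_f(I-zA_f)^{-1}K_f .$$
Its error relative to the KF, measured in units of the innovation, is
$$J(W)^2\triangleq\lim_{T\to\infty}\frac1T\sum_{t\le T}|R^{-1/2}(\hat y_t-Cx_t)|^2=\|R^{-1/2}(WG-I)R^{1/2}\|^2,\tag{2}$$
with $J=\infty$ if $W$ is unstable. This criterion does not depend on the state basis. Corollary 5 converts it into a state error.

**Problem 1 (Order of a learnable filter).** Find the least $r=r^\star(n,m)$ with the following property. For all $\epsilon,\delta>0$ there are an $N$ and an algorithm that returns a filter of order at most $r$ such that $\mathbb P(J\le\epsilon)\ge1-\delta$ for every system in $\mathcal S(n,m)$.

A CE filter has order $n$, whichever algorithm identifies the model. So does any robust design that only modifies a static gain.

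## 3 Limits of Certainty Equivalent Kalman Filtering

**Theorem 1 (Order lower bound).** Let $(j,h)$ be $(1,1)$ or $(2m,2m+1)$, and suppose that $k=\lfloor (n-2)/(2j)\rfloor\ge1$. Fix $r\ge1$ and $J_0,\tau>0$. There is $c=c(n,m,r,J_0,\tau)>0$ with the following property. For every $N$ and every, possibly randomized, algorithm that returns a filter of order at most $r$, some system in $\mathcal S(n,m)$ with $1-\rho(A)=cN^{-(2h^2-h+1)}$ satisfies
$$\mathbb P(J\le J_0)\le\frac1k\left\lfloor\frac r{2mh}\right\rfloor+\tau .$$

For $n=r=4$ and $m=3$, take $h=1$. The success probability is then at most $\tau$, on a system with $1-\rho(A)=c/N^2$. For $n=r=10$ and $m=1$, take $h=3$. The success probability is then at most $\frac12+\tau$, so certainty equivalence also fails for scalar ARMA processes.

The hard systems are lightly damped oscillators observed in unit white noise. One record shows one amplitude for each oscillator, so an additional oscillator at nearly the same frequency can be mistaken for a small change in the visible ones. During deployment the amplitudes drift independently, and the filter is exposed in a direction it has never seen. The only protection is to reject that frequency in all $m$ directions. When $2m$ visible oscillators lie close together, changes in their frequencies conceal one more order of the hidden signal. This produces the additional $n/2$.

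## 4 Estimation Guarantees for Robust Kalman Filtering

Fix $\delta\in(0,1)$ and a large absolute constant $c_0$. Set
$$\ell=\lceil\log(N/\delta)\rceil,\qquad L=\left\lfloor\frac{N}{c_0n^3m\ell^3}\right\rfloor,\qquad p=nL\ell .$$
Training errors are measured by $\|s\|_{\rm I}^2=N^{-1}\sum_{N/4<t\le N}|s_t|^2$.

Suppose the state matrix of $H$ has eigenvalues $\lambda_1,\dots,\lambda_n$ of modulus at most $1-1/L$. We define its *truncation*
$$[H]_L=H\cdot\prod_{i=1}^n\big(1-(\lambda_iz)^{L\ell}\big).\tag{3}$$
This is a polynomial of degree at most $nL\ell$, and the scalar factor is within $2n/N$ of $1$ on the unit disc.

For a conjugation-closed list $\beta_1,\dots,\beta_n$ in the closed unit disc, define the notch filter
$$F_{\beta,L}(z)=\prod_{i=1}^n\frac{1-\beta_iz}{1-(1-1/L)\beta_iz}.$$
Each factor has modulus at most $(1-\frac1{2L})^{-1}$ on the disc. Hence the set $\mathcal F_{\rm notch}$ of truncations $[F_{\beta,L}]_L$ is contained in the convex set
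$$\mathcal F=\{F\in\mathbb R[z]:\ \deg F\le p,\ F(0)=1,\ \|F\|_\infty\le e^{2n/L}\}.$$
For $L\ge n$, every $F\in\mathcal F$ is nearly harmless on white noise, because
$$\|F-1\|^2=\|F\|^2-1\lesssim n/L.\tag{4}$$

For a row polynomial $P$ of degree at most $p$, let
$$T(P)=\min\{\|Qy\|_{\rm I}:\ Q\equiv P \bmod z^{3p},\ \deg Q\le7n^2\ell p\}.$$
This is the residual of regressing $Py$ on the distant past, so $T^2$ is a quadratic form computed by least squares. We ask $F$ to remove whatever the distant past can explain:
$$\min_{F,\kappa}\ \kappa\quad\text{s.t.}\quad\|FPy\|_{\rm I}\le\kappa\,T(P)\ \text{ for all }\deg P\le p.\tag{5}$$
Over $F\in\mathcal F$ this is a semidefinite program in $(F,\kappa^2)$ of size polynomial in $N$, by a Schur complement and the bounded real lemma.

**Theorem 2 (Robustification).** Let $N\ge cn^4m\ell^3$, and let $F$ solve (5) over either $\mathcal F$ or $\mathcal F_{\rm notch}$. For every system in $\mathcal S(n,m)$, with probability at least $1-2\delta/3$, all row polynomials $P$ of degree at most $p$ satisfy
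$$\|FPGR^{1/2}\|\le \frac{c\,n^2m^2\ell^2}{\delta}\,\|Py\|_{\rm I}.$$

The left side is the steady-state size of $FPy$, and the right side involves only the training size of $Py$. The polynomial $P$ may depend on the data in any way.

The proof compares two records $y,y'$ that differ by a single sinusoid. Suppose $F$ was fitted to $y$, and $P'$ is small on $y'$. Then $FP'$ is small on both records, hence on the sinusoid. Exchanging the roles of the records shows that the amplitudes for which the theorem fails lie in a short interval.

## 5 End-to-End Sample Complexity for the Kalman Filter

Let $\hat R$ be the residual covariance of the order-$p$ least squares autoregression. Equivalently,
$$\xi^\top\hat R\xi=\min\{\|Py\|_{\rm I}^2:\deg P\le p,\ P(0)=\xi^\top\}.$$
We consider two pipelines.

**(a) Low order.** Among filters of order $n$ with $\rho(A_f)\le1-1/L$, choose $\hat W$ to minimize $\|\hat R^{-1/2}[W]_Ly\|_{\rm I}^2$ to within $1/N$. Solve (5) over $\mathcal F_{\rm notch}$ and return $F_{\beta,L}\hat W$. This filter has order at most $n+nm$.

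**(b) Convex.** Let $L_0=\min\{L,\lfloor\sqrt N/(n\ell)\rfloor\}$, and let $\hat W$ be the least squares autoregression of order $nL_0\ell$ on the same window. Solve (5) over $\mathcal F$ and return $F\hat W$.

**Theorem 3 (End-to-end guarantees).** Let $N\ge cn^4m\ell^3$. For every system in $\mathcal S(n,m)$, with probability at least $1-\delta$,
$$J\le\frac{c\,n^4m^3\ell^4}{\delta\sqrt N}\ \text{ for pipeline (a)},\qquad J\le\frac{c\,n^4m^3\ell^4}{\delta N^{1/4}}\ \text{ for pipeline (b)}.$$

Theorem 1 gives $r^\star\ge2mhk$. Together with Theorem 3, this yields the following answer to Problem 1.

**Corollary 4 (Order of a learnable filter).**
$$\max\Big\{m(n-3),\ \big(m+\tfrac12\big)(n-4m-1)\Big\}\le r^\star(n,m)\le(m+1)n .$$

The guarantee also extends to the state. Let $\mathcal O$ be the $n$-step observability matrix, and let $\Sigma$ be the conditional covariance of $(y_t,\dots,y_{t+n-1})$ given the past.

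**Corollary 5 (State error).** Let $\hat Y_t$ be the forecast of $(y_t,\dots,y_{t+n-1})$ obtained by iterating a filter with $\sqrt nJ\le1/2$. In steady state,
$$\mathbb E|x_t-\mathcal O^\dagger\hat Y_t|^2\le4n\|\mathcal O^\dagger\Sigma^{1/2}\|_{\rm op}^2\,J^2 .$$

Here $\mathcal O^\dagger$ plays the role of the unknown change of basis, and system parameters enter only through this conversion.

If the system starts at $x_0=0$, Theorem 3 holds with failure probability $2\delta$ after discarding $O(n\log(2n/\delta)/(1-\rho(A)))$ samples (Appendix D). The spectral gap then determines a waiting time and does not multiply the error.

## 6 Conclusions & Future Work

A Kalman filter can be learned from one stationary record with a sample complexity that depends only on the dimensions, the accuracy and the confidence. Doing so takes about $nm$ states, which rules out certainty equivalence.

Two gaps remain. For fixed $m$ and large $n$, the bounds in Corollary 4 differ by about $n/2$. We conjecture that the lower one is asymptotically exact, since undamped signals of order $n$ form a family of dimension about $(m+\frac12)n$. Also, pipeline (a) is nonconvex, while pipeline (b) has a slower rate and returns a long filter. We do not know whether one efficient algorithm achieves both the order and the rate. The exponents of $n$, $m$ and $1/\delta$ have not been optimized.

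## Appendix A. Proof of Theorem 1

In this appendix, constants may depend on $n,m,r,J_0,\tau$, but not on $N$ or on the algorithm. We may assume $\tau<1$.

Fix distinct $\theta_1,\dots,\theta_k\in(0,\pi)$. Let $\kappa,\eta,\gamma>0$ be small, and let $\sigma>0$ satisfy $\sigma^2\gamma\le1$. A *mode* at frequency $\omega$ is a stationary circular complex Gaussian AR(1) process with unit variance and pole $(1-\gamma)e^{i\omega}$. Draw a random system
$$y_t=v_t+\sigma\sum_{b\le k}\sum_{a\le j}\operatorname{Re}(\xi_{ba}g_{ba,t})+\kappa\sigma\operatorname{Re}(\xi g_t).\tag{6}$$
The ingredients are drawn independently as follows.

- The noise $v$ is standard and white.
- The directions $\xi_{ba},\xi$ are uniform on the unit sphere of $\mathbb C^m$.
- The offsets $s_{ba},s$ are uniform on $[0,1]$, and $b^*$ is uniform on $\{1,\dots,k\}$.
- Given these, $g_{ba}$ and $g$ are independent modes at frequencies $\theta_b+\eta s_{ba}$ and $\theta_{b^*}+\eta s$.

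The system has $2jk+2\le n$ states and $\rho(A)=1-\gamma$. Its eigenvalues are almost surely distinct, so it is observable. Its innovation form therefore belongs to $\mathcal S(n,m)$ (Anderson and Moore, 1979).

**Step a: the last mode is invisible.** We show that the record is nearly independent of $(b^*,s,\xi)$. Shifting a standard Gaussian vector by $u$ changes its law by at most $|u|$ in total variation.

A mode satisfies $\mathbb E|g_t-e^{i\omega t}g_0|^2\le2\gamma t$. Replacing every mode by $e^{i\omega t}g_0$ thus changes the joint law of the record and $(b^*,s,\xi)$ by $O(\sigma N\sqrt\gamma)$. Next replace each factor $e^{i\eta st}$ by its first $h$ Taylor terms, at a cost $O(\sigma(\eta N)^h\sqrt N)$. The record is now a function of $v$ and of the vectors
$$M_{bl}+\kappa\mathbf 1_{b=b^*}\,\xi g_0s^l,\qquad\text{where } M_{bl}=\sum_{a\le j}\xi_{ba}g_{ba,0}s_{ba}^l,\quad 0\le l<h .$$

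The $M_{bl}$ have a joint density. They are independent across $b$, so fix $b$. For $h=1$ the claim holds because $\xi_{b1}g_{b1,0}$ has a density on $\mathbb C^m$.

For $(j,h)=(2m,2m+1)$, view $\mathsf M=[M_{b0},\dots,M_{b,j-1}]$ as a real $2m\times2m$ matrix. Given distinct offsets, it is an invertible Vandermonde image of the amplitudes. Define $u\in\mathbb R^j$ by $\prod_a(x-s_{ba})=x^j-\sum_{l<j}u_lx^l$. The map from distinct offsets to $u$ is a local diffeomorphism, so $(\mathsf M,u)$ has a density. Since $M_{bj}=\mathsf Mu$ and $\mathsf M$ is almost surely invertible, $(\mathsf M,M_{bj})$ has a density too.

This density does not depend on $N,\sigma,\eta,\gamma$, and translation is continuous in $L^1$. We may therefore fix $\kappa$ so small that deleting the $\kappa$-term costs at most $\tau/4$. In total, the joint law is within
$$\tau/4+O\big(\sigma N\sqrt\gamma+\sigma\eta^hN^{h+1/2}\big)\tag{7}$$
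of a law under which the record is independent of $(b^*,s,\xi)$.

**Step b: a good filter rejects the last mode.** Let $a(z)=\det(I-zA)$. Optimality of the KF and $\sigma^2\gamma\le1$ give
$$\operatorname{tr}R\le\mathbb E|(ay)_t|^2\le4^n(m+2n).$$
So $J\le J_0$ implies $\mathbb E|(Wy)_t|^2\le J_1^2\triangleq4^n(m+2n)(1+J_0^2)$.

Put $z_{b,s}=(1-\gamma)e^{-i(\theta_b+\eta s)}$. The circular process $w=W\xi g$ satisfies $\mathbb E[w_t\bar g_t]=W(z_{b^*,s})\xi$ and $\mathbb E|\operatorname{Re}w_t|^2=\frac12\mathbb E|w_t|^2$. Since the terms of (6) are independent, $J\le J_0$ implies
$$\|W\|\le J_1,\qquad|W(z_{b^*,s})\xi|\le\sqrt2J_1/(\kappa\sigma).\tag{8}$$

**Step c: rejecting a band costs $2mh$ states.** Fix a stable $W$ of order at most $r$ with $\|W\|\le J_1$. Say that $W$ *covers* $b$ if
$$\mathbb P_{s,\xi}\big(|W(z_{b,s})\xi|\le t_0\eta^{h-1}\big)\ge\tau/2 .$$
We claim that, if $t_0$ is a small enough constant, $W$ covers at most $r/(2mh)$ indices.

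Suppose $b$ is covered. For a set of $s$ of measure at least $\tau/4$, the conditional probability over $\xi$ is at least $\tau/4$. For those $s$, anticoncentration on the sphere gives $\|W(z_{b,s})\|_{\rm op}=O(t_0\eta^{h-1})$. Choose $h$ of them, separated by at least $\tau/(8h)$. The divided differences of $W$ at the corresponding points are $O(t_0)$. Hence the interpolating polynomial of $W$ on this cluster of $h$ points has coefficients $O(t_0)$. The same holds on the conjugate cluster.

If $k'$ indices are covered, we obtain $d=2hk'$ points $z_1,\dots,z_d$. Suppose that $md>r$. In a minimal realization,
$$\frac{W(z)-W(z_l)}{z-z_l}=-C_f(I-zA_f)^{-1}(I-z_lA_f)^{-1}K_f .$$
So there are vectors $u_l\in\mathbb C^m$, not all zero, with
$$W(z)\sum_l\frac{u_l}{z-z_l}=\sum_l\frac{W(z_l)u_l}{z-z_l}.$$
Clearing denominators gives $Wf=\tilde f$ for vector polynomials $f\ne0$ and $\tilde f$ of degree less than $d$.

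On each cluster, $\tilde f$ agrees with the local interpolant of $W$ times $f$. Its remainder modulo the node polynomial of that cluster is therefore $O(t_0\|f\|)$. The clusters stay separated as $\eta,\gamma\to0$, so by compactness the Chinese remainder map has a uniformly bounded inverse. Hence $\|\tilde f\|=O(t_0\|f\|)$.

On the other hand, the coefficients of $\tilde f$ are obtained from those of $f$ by a unit lower triangular matrix of size $md$ with entries bounded by $J_1$. Thus $\|f\|=O(\|\tilde f\|)$. For small $t_0$ this is a contradiction, which proves the claim.

**Step d: conclusion.** Set
$$\eta=c'N^{-h-1/2},\qquad\sigma=\frac{\sqrt2J_1}{\kappa t_0\eta^{h-1}},\qquad\gamma=\frac{c''}{(\sigma N)^2},$$
with $c',c''$ so small that (7) is at most $\tau/2$. Then $\gamma=cN^{-(2h^2-h+1)}$.

If $W$ is independent of $(b^*,s,\xi)$, Step c shows that (8) has probability at most $\lfloor r/(2mh)\rfloor/k+\tau/2$. Adding (7) bounds the success probability averaged over (6). Some fixed system satisfies the same bound. ∎

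## Appendix B. Preliminaries for the Upper Bounds

Both pipelines are equivariant under invertible linear changes of the output, so we take $R=I$. We restrict the state to the reachable subspace, which preserves $G$ and Assumption 1. We then choose a basis in which the stationary state covariance is $I$, so that
$$AA^\top+KK^\top=I.\tag{9}$$
The record is now a linear function of the standard Gaussian vector $\mathsf g=(x_1,e_1,\dots,e_N)$.

Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, padded with zeros, and let $a(z)=\prod_i(1-\alpha_iz)$. Then $aG$ is a polynomial of degree at most $n$. Define
$$F_0=[F_{\alpha,L}]_L,\qquad q=[F_{\alpha,3np}]_{3np},\qquad\|P\|_q=\|qPG\|.$$
Both $F_0$ and $q$ are divisible by $a$, so $F_0G$ and $qG$ are polynomials. Moreover $\deg q\le3n^2\ell p$, and $\|q-1\|^2\lesssim1/p$ by (4).

By our assumption on $N$, the ratio $L/n$ is large. Thus $q$ and all members of $\mathcal F$ have $\mathcal H_\infty$ norm at most $2$.

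Let $D=10n^2\ell p\le10N/(c_0m\ell)$, and let $\|s\|_{\rm II}^2=N^{-1}\sum_{N/2<t\le N}|s_t|^2$. For a scalar polynomial $S$ of degree at most $D\le N/4$,
$$\|Ss\|_{\rm II}\le\|S\|_\infty\|s\|_{\rm I}.\tag{10}$$

The next lemma concerns white noise only. Similar bounds appear in Oymak and Ozay (2019).

**Lemma 6.** There is an event $\mathcal E$ of probability at least $1-\delta/3$ on which all row polynomials $H$ of degree at most $D$ satisfy
$$\tfrac12\|H\|\le\|He\|_{\rm II}\le\|He\|_{\rm I}\le2\|H\|.$$

*Proof.* For an interval $U$, Parseval's identity gives
$$\sum_{t\in\mathbb Z}|(H(e\mathbf 1_U))_t|^2=\int HS_UH^*,\qquad S_U(\zeta)=\sum_{t,t'\in U,\ |t-t'|\le D}e_te_{t'}^\top\zeta^{t-t'}.$$
For a unit vector $\xi\in\mathbb C^m$, the Gaussian quadratic form $\xi^*S_U(\zeta)\xi$ has mean $|U|$. Its matrix has operator norm at most $2D+1$ and squared Frobenius norm at most $(2D+1)|U|$.

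Apply the Hanson–Wright inequality on a net of $e^{O(m)}$ vectors and a grid of $O(D)$ frequencies. This grid suffices by Bernstein's inequality for trigonometric polynomials. With probability at least $1-\delta/12$,
$$\sup_\zeta\|S_U(\zeta)-|U|I\|_{\rm op}\lesssim\sqrt{|U|D(m+\ell)}+D(m+\ell).$$
For large $c_0$, this deviation and $D$ are both at most $N/100$.

Taking $U=[1,N]$ gives the upper bound. For the lower bound, take $U=(N/2,N]$. The sequence $H(e\mathbf 1_U)$ agrees with $He$ except for its first $D$ terms and the $D$ terms after time $N$. These depend only on the first and the last $D$ inputs, respectively. Applying the estimate to those two intervals shows that the exceptional terms carry energy at most $(N/25)\|H\|^2$. ∎

On $\mathcal E$, inequality (10) shows that for $\deg P\le p$,
$$\|P\|_q\le2\|qPy\|_{\rm II}\le4\|Py\|_{\rm I}.\tag{11}$$

## Appendix C. Proof of Theorem 2

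**Step a: what the program guarantees.** We show that on $\mathcal E$, for all $\deg P\le p$,
$$\|F_0Py\|_{\rm I}\lesssim T(P)\lesssim\|P\|_q.\tag{12}$$

Let $Q=P+z^{3p}Q_1$ be feasible in the definition of $T$. The polynomial $F_0PG$ has degree less than $3p$, so it is orthogonal to $z^{3p}F_0Q_1G$. Lemma 6 and (10) give
$$\|F_0Py\|_{\rm I}\le2\|F_0PG\|\le2\|F_0QG\|\le4\|F_0Qy\|_{\rm II}\le8\|Qy\|_{\rm I}.$$

For the second inequality, let $\psi$ be the Taylor polynomial of $1/q$ of degree $3p-1$. Modulo $z^{3p}$,
$$1/q\equiv\prod_{i}\Big(1+\frac1{3np}\sum_{j\ge1}(\alpha_iz)^j\Big),$$
so $\|\psi\|_\infty\le(1+1/n)^n\le3$. The polynomial $Q=\psi qP$ is feasible, and $\|Qy\|_{\rm I}\le2\|\psi qPG\|\le6\|P\|_q$. This proves (12).

Since $F_0\in\mathcal F_{\rm notch}$, the optimal value of (5) is at most $8$. Its solution therefore satisfies
$$\|FP'y\|_{\rm I}\le48\|P'\|_q\quad\text{for all }\deg P'\le p.\tag{13}$$

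For an arbitrary record $y$, call a pair $(F,P)$ *admissible* if $F\in\mathcal F$ satisfies (13) and
$$\deg P\le p,\qquad\|Py\|_{\rm I}\le1,\qquad\|P\|_q\le4.$$
By (11) and homogeneity, it is enough to bound $\|FPG\|$ over all admissible pairs.

**Step b: one frequency.** Let
$$\Phi(z)=z^N\prod_i\frac{z-\bar\alpha_i}{1-\alpha_iz},\qquad\text{so that}\quad|\Phi'(\zeta)|=N+\sum_i\frac{1-|\alpha_i|^2}{|1-\alpha_i\zeta|^2}\quad\text{for }|\zeta|=1 .$$
Fix $\zeta=e^{i\theta}$ and a coordinate vector $d\in\mathbb R^m$. Define
$$Z_{\zeta,d}=\sup_{(F,P)\text{ admissible}}\frac{|F(\zeta)P(\zeta)G(\zeta)d|}{\sqrt{|\Phi'(\zeta)|}},$$
with $\sup\emptyset=0$. We claim that
$$\mathbb P(Z_{\zeta,d}>\lambda)\lesssim1/\lambda\quad\text{for all }\lambda>0.\tag{14}$$

Let $X=\zeta(I-\zeta A)^{-1}K$. The sequences
$$e_t=d\zeta^{N-t},\qquad x_t=Xd\zeta^{N-t},\qquad y_t=G(\zeta)d\zeta^{N-t}$$
solve (1). By (9), $XX^*=(I-\zeta A)^{-1}+(I-\zeta A)^{-*}-I$. Taking traces gives $N+|Xd|^2\le|\Phi'(\zeta)|$. Let $\mathsf u$ be the vector $(x_1,e_1,\dots,e_N)$ of this solution, divided by $\sqrt{|\Phi'(\zeta)|}$. Then $|\mathsf u|\le1$.

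Divide the complex plane into eight equal sectors. Cover the event $\{Z_{\zeta,d}>\lambda\}$ by 64 pieces, according to the sectors that contain $F(\zeta)$ and $P(\zeta)G(\zeta)d$ for a witnessing pair. The pieces are semialgebraic sets of vectors $\mathsf g$, hence measurable. Fix one piece, let $\phi$ be the sum of the central angles of its two sectors, and put $u=\operatorname{Re}(e^{-i\phi}\mathsf u)$.

Suppose that $\mathsf g$ and $\mathsf g+\Delta u$ both lie in this piece. Let their records be $y,y'$ and their witnesses $(F,P),(F',P')$. By (13) and (10),
$$\|FP'y\|_{\rm II}\le48\|P'\|_q\le192,\qquad\|FP'y'\|_{\rm II}\le2\|P'y'\|_{\rm I}\le2 .$$
Thus $s=FP'(y'-y)$ satisfies $\|s\|_{\rm II}\le194$. This sequence is the sinusoid
$$s_t=\frac{\Delta}{\sqrt{|\Phi'(\zeta)|}}\operatorname{Re}\big(e^{-i\phi}F(\zeta)P'(\zeta)G(\zeta)d\,\zeta^{N-t}\big).$$
It obeys $s_N=2\cos(j\theta)s_{N-j}-s_{N-2j}$. Squaring and averaging over $1\le j<N/4$ gives $|s_N|\lesssim\|s\|_{\rm II}\lesssim1$.

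The argument of $F(\zeta)P'(\zeta)G(\zeta)d$ is within $\pi/4$ of $\phi$. Therefore
$$|\Delta|\,|F(\zeta)|\,|P'(\zeta)G(\zeta)d|\lesssim\sqrt{|\Phi'(\zeta)|}.$$
The same inequality holds with the two witnesses exchanged. Multiplying the two gives $\Delta^2\lambda^2\lesssim1$.

If $u=0$, this holds for every $\Delta$, so the piece is empty. Otherwise, since $|u|\le1$, every line parallel to $u$ meets the piece in a set of diameter $O(1/\lambda)$. By Fubini's theorem its Gaussian measure is $O(1/\lambda)$. This proves (14).

**Step c: few frequencies matter.** We use the quadrature formula of Clark (1972) for the finite Blaschke product $\Phi$. For every $|\omega|=1$, and every $f$ such that $af$ is a polynomial of degree less than $N+n$,
$$\|f\|^2=\sum_{\zeta:\ \Phi(\zeta)=\omega}\frac{|f(\zeta)|^2}{|\Phi'(\zeta)|}.\tag{15}$$
It applies to the entries of both $FPG$ and $qFPG$.

Let $\mathcal B=\{\zeta:|q(\zeta)|<1/2\}$. This set has measure at most $4\|q-1\|^2\lesssim1/p$. Averaged over $\omega$, the number of nodes in $\mathcal B$ is $\int_{\mathcal B}|\Phi'|\lesssim N/p+n$. Fix an $\omega$, depending only on the system, for which this number is $k\lesssim n^2m\ell^2$.

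Let $(F,P)$ be admissible. In formula (15) for $\|FPG\|^2$, the nodes outside $\mathcal B$ contribute at most $4\|qFPG\|^2\lesssim1$. The nodes in $\mathcal B$ contribute at most $\sum Z_{\zeta,d}^2$, a sum of $mk$ terms that does not depend on the pair. By (14),
$$\mathbb P\Big(\sum Z_{\zeta,d}^2>\lambda^2\Big)\le\sum\mathbb P(Z_{\zeta,d}>\lambda)+\lambda^{-2}\sum\mathbb E\big[Z_{\zeta,d}^2\mathbf 1_{Z_{\zeta,d}\le\lambda}\big]\lesssim\frac{mk}\lambda .$$
Take $\lambda=cn^2m^2\ell^2/\delta$, so that this probability is at most $\delta/3$, and intersect the complementary event with $\mathcal E$. ∎

## Appendix D. Proofs of the End-to-End Results

### Proof of Theorem 3

We treat the two pipelines together. In (a), set $\Lambda=L$, $\nu=n$ and $\tilde W=[\hat W]_L$. In (b), set $\Lambda=L_0$, $\nu=nL_0\ell$ and $\tilde W=\hat W$. In both cases $\Lambda/n$ is large. We work on the event constructed in Appendix C, which is contained in $\mathcal E$.

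**Step a: a comparator.** We use a filter with a prescribed degree of stability (Anderson and Moore, 1979). Choose $\varrho\in(1-2/\Lambda,1-1/\Lambda)$ so that $\bar A=(A-KC)/\varrho$ has no eigenvalue on the unit circle. The pair $(\bar A,C)$ is observable. Under these two conditions, the filtering Riccati equation with zero process noise and unit sensor noise has a stabilizing solution $V\succeq0$ (Chan et al., 1984, Theorem 3.1).

Let $\Gamma$ be the corresponding gain, and let
$$M(z)=I-zC\big(I-z(\bar A-\Gamma C)\big)^{-1}\Gamma .$$
The spectral factorization identity for this equation reads $MM^*=I+CVC^\top$ on the unit circle. Also $\det M=\det(I-z\bar A)/\det(I-z(\bar A-\Gamma C))$, so Jensen's formula gives $\det(I+CVC^\top)\le\varrho^{-2n}$. Hence
$$\|M-I\|^2=\operatorname{tr}CVC^\top\le\varrho^{-2n}-1\lesssim n/\Lambda .$$

Let $W^\circ$ be the observer for $(A,C)$ with gain $K+\varrho\Gamma$. Its state matrix is $\varrho(\bar A-\Gamma C)$, and its error dynamics give $(W^\circ G)(z)=M(\varrho z)$. Put $\tilde W^\circ=[W^\circ]_\Lambda$. This is a candidate in the least squares problem, $\tilde W^\circ G$ is a polynomial of degree at most $p$, and
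$$\|\tilde W^\circ G-I\|^2\lesssim n/\Lambda.\tag{16}$$
By Lemma 6, $\tilde W^\circ y=e+b$ with $\|b\|_{\rm I}^2\lesssim n/\Lambda$.

Testing the definition of $\hat R$ with $P=\xi^\top\tilde W^\circ$ gives $\hat R\preceq cI$. Conversely $\|P\|_q\ge|P(0)|$, so (11) gives $\hat R\succeq I/16$.

**Step b: the noise term.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_{\rm I}$. Let $\mathcal Q$ be the set of rows
$$g(z)\prod_{i=1}^n\sum_{j<L\ell}(\lambda_iz)^j,\qquad\deg g\le\nu,$$
whose norm $\|\cdot\|_q$ is at most $N$. In (a), $\lambda$ is conjugation-closed with $|\lambda_i|\le1-1/L$. In (b), $\lambda=0$.

Fix a small absolute constant $c_1$. We claim that, outside an event of probability $\delta/3$, every coordinate $e^i$ of the noise satisfies
$$\langle e^i,Py\rangle\le c_1\|Py\|_{\rm I}^2+c\,m\nu n\ell/N\tag{17}$$
for all $P\in\mathcal Q-\mathcal Q$ with $P(0)=0$ and $\|Py\|_{\rm I}\le N$.

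On the unit circle, the scalar product in the definition of $\mathcal Q$ has logarithmic derivative $O(N)$ in each $\lambda_i$. For fixed $\lambda$, the rows lie in a space of dimension at most $m(\nu+1)$. So $\mathcal Q-\mathcal Q$ has an $\varepsilon$-net in $\|\cdot\|_q$ of log-cardinality $O(m\nu\log(N/\varepsilon))$.

For $t>N/4$, write $(Py)_t=s^0_t+s^1_t$, where
$$s_t^0=\Big(\sum_{j\le p}P_jCA^{p-j}\Big)A^{t-p-1}x_1,\qquad s_t^1=\sum_{j=1}^{t-1}(PG)_je_{t-j}.$$
The sequence $s^0$ lies in a space of dimension at most $n$ that is determined by $x_1$.

On $|z|=1-1/N$ we have $|q|\ge(4N)^{-n}$. Hence $\sum_{j<N}|(PG)_j|^2\le16(4N)^{2n}\|P\|_q^2$ for every row polynomial $P$. With probability at least $1-\delta/6$ we have $\sum_{t=1}^N|e_t|^2\le6mN/\delta$. In that case $\|s^1\|_{\rm I}\le e^{cn\ell}\|P\|_q$ for every $P$, and consequently $\|s^0\|_{\rm I}\le e^{cn\ell}$ for the $P$ in (17).

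Condition on $x_1$, and take nets for $s^0$ and for $P$ at resolution $e^{-c'n\ell}$, with $c'$ large. This gives $\exp(O(m\nu n\ell))$ predictable sequences $\tilde s$ that approximate every such $Py$ to within $e^{-3\ell}$. For each of them, the Gaussian exponential martingale gives
$$\mathbb P\big(\langle e^i,\tilde s\rangle>\tfrac{c_1}2\|\tilde s\|_{\rm I}^2+x/(c_1N)\big)\le e^{-x}.$$
A union bound over $\tilde s$ and $i$ proves (17).

**Step c: the training error.** Put $\Delta=(\tilde W-\tilde W^\circ)y$. An ordinary least squares autoregression also minimizes the $\hat R$-weighted criterion. So in both pipelines, comparison with $\tilde W^\circ$ gives
$$\langle\Delta,\hat R^{-1}\Delta\rangle\le-2\langle e+b,\hat R^{-1}\Delta\rangle+1/N .$$
The same comparison gives $\|\tilde Wy\|_{\rm I}\lesssim\sqrt m$. By (11), the rows of $\hat R^{-1}\tilde W$ and $\hat R^{-1}\tilde W^\circ$ lie in $\mathcal Q$, and their constant terms agree. Apply (17) to each row of the difference, and apply the Cauchy–Schwarz inequality to the term with $b$. For small $c_1$ we obtain
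$$\|\Delta\|_{\rm I}^2\lesssim\frac n\Lambda+\frac{m^2\nu n\ell}N\lesssim\begin{cases}n^4m^2\ell^3/N&\text{in (a)},\\ n^4m^2\ell^3/\sqrt N&\text{in (b)}.\end{cases}\tag{18}$$

**Step d: the steady-state error.** Let $F$ be the polynomial that solves (5). Then
$$F\tilde WG-I=F(\tilde W-\tilde W^\circ)G+F(\tilde W^\circ G-I)+(F-1)I .$$
Bound the first term row by row with Theorem 2, the second with (16), and the third with (4). This gives
$$J(F\tilde W)\lesssim\frac{n^2m^2\ell^2}\delta\|\Delta\|_{\rm I}+\sqrt{n/\Lambda}+\sqrt{mn/L}.$$
Together with (18), this is the stated bound for $F\tilde W$, and it proves (b).

In (a), the returned filter differs from $F\tilde W$ by a scalar factor that is $1+O(n/N)$ on the disc, by (3). Its error is therefore at most $2J(F\tilde W)+O(n\sqrt m/N)$. ∎

### Proof of Corollary 5

Take $R=I$ and keep the original state basis. Let $\mathcal T(H)$ be the block lower triangular Toeplitz matrix formed from $H_0,\dots,H_{n-1}$. Stack the outputs and the innovations at times $t,\dots,t+n-1$ into $Y$ and $E$. Then $Y=\mathcal Ox_t+\mathcal T(G)E$ and $\Sigma=\mathcal T(G)\mathcal T(G)^\top$.

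The stacked residuals equal $\mathcal T(W)(Y-\hat Y_t)$. They also equal $\mathcal T(WG)E+w$, where $w$ depends on earlier innovations and $\mathbb E|w|^2\le nJ^2$. Hence
$$\mathcal Ox_t-\hat Y_t=\mathcal T(G)\,\mathcal T(WG)^{-1}w .$$
Since $\|\mathcal T(WG)-I\|_{\rm op}\le\sqrt nJ\le1/2$, multiplying by $\mathcal O^\dagger$ proves the claim. ∎

### Starting from rest

In the basis (9) we have $\|A\|_{\rm op}\le1$. The Cayley–Hamilton theorem applied to $A^j$ gives
$$\|A^{nj}\|_{\rm op}\le(1+\rho(A)^j)^n-1.$$
If $x_0=0$, then $x_{nj}$ has covariance $I-A^{nj}(A^{nj})^\top$. For $j\ge c\log(2n/\delta)/(1-\rho(A))$, its law is within $\delta$ of $\mathcal N(0,I)$ in total variation. The remaining record is then within $\delta$ of a stationary one, and Theorem 3 applies. ∎
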